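# On the Logit Rank of Softmax Transformers

Claude

*Autonomous unpublished manuscript*

## Abstract

The logit matrix of a language model has one row per prompt and records the model's logits after every continuation of that prompt. Golowich, Liu and Shetty observed that sampled submatrices are nearly of low rank. They also gave a learning algorithm that assumes the rank-$r$ error of the full matrix to be at most a large inverse power of $r$. Whether deep transformers satisfy this assumption was left unresolved. We determine the worst-case entrywise $\epsilon$-rank for fixed transformers of any depth with absolute or rotary positions. Let $d$ be the head dimension and $\lambda=\ln(1/\epsilon)$. First, with analytic activations such as GELU or SwiGLU, the rank is at most $\exp(O((\lambda/\ln\lambda)^{d/(d+1)}))=\epsilon^{-o(1)}$ at all lengths, so the assumption holds with every exponent. Second, this rate is attained, while the optimal rate for ReLU is the superpolynomial $\exp(\Theta(\lambda(\lambda/\ln\lambda)^d))$. Third, the length-$T$ output distribution of any fixed analytic transformer can be learned in polynomial time from $O(T^{2+\xi})$ logit queries, for any $\xi>0$. The main tool is a holomorphic version of the perturbation argument that Yu et al. used to limit the power of hard prompts.

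## 1 Introduction

A prompt changes the predictions of a language model after every possible continuation. Golowich et al. (2025a) collected these predictions into the *logit matrix*, with rows indexed by prompts and columns by continuations. Across many transformers, they found that sampled submatrices have good low-rank approximations. They expected this to persist for the exponentially large matrix of all prompts and continuations.

Golowich et al. (2025b) then showed that models of low logit rank can be learned from queries. Their theorem needs the rank-$r$ error to be at most $r^{-C^*}$ for a sufficiently large constant $C^*$, whereas their measurements give about $r^{-0.1}$. The experiments therefore do not establish the assumption. To our knowledge, it has not been proved for general multi-layer softmax transformers either.

Our approach comes from the theory of hard prompts. Yu et al. (2026) showed that a very short prompt has little effect on a long answer, and that a very long prompt hides the query. Their proofs split each attention sum at the end of the prompt and follow a perturbation through the layers, with constants independent of length. We allow the prompt's part of the sum to be perturbed in arbitrary complex directions. This applies at every ratio of prompt length to continuation length, and it answers three questions.

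Throughout, $d$ is the head dimension and $\lambda=\ln(1/\epsilon)$. We write $R_{\mathcal F}(\epsilon)$ for the rank needed to approximate the logit matrices of a transformer $\mathcal F$ within $\epsilon$ in every entry.

**Question 1: Do the full logit matrices of a transformer have low approximate rank?**

They do (see Theorems 4.1 and 4.2).

**Theorem 1.1 (Informal).** *With analytic activations, $\ln R_{\mathcal F}(\epsilon)=O((\lambda/\ln\lambda)^{d/(d+1)})$. With Lipschitz activations, $\ln R_{\mathcal F}(\epsilon)=O(\lambda(\lambda/\ln\lambda)^{d})$. Neither bound depends on the length of the prompt or the continuation.*

In the analytic case, the error eventually decays faster than every power of the rank.

**Question 2: Are these rates optimal, and does the activation matter?**

Both answers are yes (see Theorems 5.1 and 5.2).

**Theorem 1.2 (Informal).** *For every $d$, a three-layer SwiGLU transformer attains the first rate and a three-layer ReLU transformer attains the second.*

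**Question 3: Can a deep transformer be learned from its logits?**

An analytic one can (see Theorem 6.1 and Corollary 6.2).

**Theorem 1.3 (Informal).** *For every $\xi>0$, one polynomial-time algorithm learns the length-$T$ output distribution of every fixed analytic transformer to constant total variation error, using $O(T^{2+\xi})$ logit queries, once $T$ is large enough.*

**Summary.** Our contributions are as follows.

- We prove the low logit rank assumption, with every exponent, for analytic transformers of arbitrary depth.
- We give matching lower bounds, which separate SwiGLU from ReLU.
- We obtain a learning guarantee whose exponent is independent of the depth, width and number of heads.

## 2 Related work

**Logit rank and learning.** Golowich et al. (2025a) identified exact low logit rank with time-varying input-switched affine networks and showed that these express state space layers. Golowich et al. (2025b) treated approximate rank. The algorithm in Section 6 is a simplification of theirs for entrywise approximation, included to make the guarantee self-contained and its exponent explicit. Our contribution there is that deep transformers meet its hypothesis. Earlier learning results cover models with low-rank probability matrices (Liu and Moitra, 2025) and one attention layer (Chen and Li, 2025). Levine et al. (2020) studied the related separation rank, for self-attention with the softmax and activations removed.

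**Stability of attention.** Hahn (2020) bounded the influence of one token under soft attention, and Pasten et al. (2025) proved a continuity theorem for causal transformers. Yu et al. (2026) gave the quantitative estimates for prompts on which our Lemma A.2 is modeled. These results compare actual token sequences. We need perturbations that no token sequence realizes.

**Polynomial approximation.** Expanding an exponential kernel in moments underlies the fast Gauss transform (Greengard and Strain, 1991) and fast attention algorithms (Alman and Song, 2023). Covering a compact set by finitely many pieces and truncating a Taylor series on each is the method of Cohen and DeVore (2015) for Kolmogorov widths under holomorphic maps. Li and Zhang (2026) sharpened their result and treated exponentially decaying widths. We use this method after showing that a transformer is holomorphic in the moments of its prompt, on a radius independent of all lengths.

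## 3 Prerequisite

### 3.1 Data and autoregressive transformer

**Data.** Let $\Sigma$ be a finite vocabulary. We write $x[i]$ for the $i$-th token of $x$, $x[i:j]$ for a substring, and $\oplus$ for concatenation.

**Embedding.** Position $i$ starts with $z_i^{(0)}=e(x[i],i)\in\mathbb R^w$, where $e$ is any bounded function.

**Hidden layer.** There are $L$ layers with $H$ heads each. A head of layer $l$ has maps $Q,K:\mathbb R^w\to\mathbb R^d$ and $V:\mathbb R^w\to\mathbb R^w$, and orthogonal $d\times d$ matrices $U_1,U_2,\dots$. It computes
$$q_i=U_iQ(z_i^{(l-1)}),\quad k_i=U_iK(z_i^{(l-1)}),\quad v_i=V(z_i^{(l-1)}),\quad \mathrm{ATT}_i=\frac{\sum_{j\le i}e^{q_i\cdot k_j}v_j}{\sum_{j\le i}e^{q_i\cdot k_j}}.$$
The layer outputs $z_i^{(l)}=G_l(z_i^{(l-1)},\mathrm{ATT}_{i,1},\dots,\mathrm{ATT}_{i,H})$. The map $G_l$ contains the residual connections and the feedforward network. Rotary encoding (Su et al., 2024) is the case $U_i=U^i$.

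**Output layer.** For $x$ of length $n\ge1$, the logits are $\mathcal F(x)=G_{\rm out}(z_n^{(L)})\in\mathbb R^\Sigma$. On the empty sequence they are a fixed vector. The next token has law $\mathrm{softmax}(\mathcal F(x))$. Mean-centering of logits can be included in $G_{\rm out}$.

**Definition 3.1.** A transformer is *Lipschitz* if all its maps $Q,K,V,G_l,G_{\rm out}$ are locally Lipschitz. It is *analytic* if they are all real analytic.

**Remark 3.2.** GELU, tanh and $\mathrm{SiLU}(z)=z/(1+e^{-z})$ are analytic. So is SwiGLU, whose units have the form $\mathrm{SiLU}(a\cdot z)(b\cdot z)$. So are LayerNorm and RMSNorm with a positive stabilizing constant. Thus dense GPT-2 and LLaMA architectures are analytic in exact arithmetic. ReLU transformers are Lipschitz.

### 3.2 Approximate logit rank

For $n\ge0$, the *logit matrix* is
$$\mathsf L_n[h,(f,\sigma)]=\mathcal F(h\oplus f)_\sigma,\qquad h\in\Sigma^n,\ f\in\Sigma^*,\ \sigma\in\Sigma.$$

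**Definition 3.3.** $R_{\mathcal F}(\epsilon)$ is the least $r$ such that, for every $n$, some matrix of rank at most $r$ is within $\epsilon$ of $\mathsf L_n$ in every entry.

Golowich et al. (2025b) measure the average error over a distribution of rows and columns. An entrywise bound implies the same bound for every such distribution.

Rank bounds below are for $\epsilon\to0$. Their constants may depend on $\mathcal F$, but never on a sequence length.

## 4 Low logit rank of transformers

In this section, we answer Question 1.

**Theorem 4.1.** *Every analytic transformer of head dimension $d$ satisfies*
$$\ln R_{\mathcal F}(\epsilon)=O\big((\lambda/\ln\lambda)^{d/(d+1)}\big).$$

**Proof Idea.** A prompt affects later positions only through moments of its keys and values, whose contributions decay factorially with the degree. The logits are holomorphic in these moments on a fixed radius. Each monomial of a Taylor expansion contributes rank one, and few monomials are large enough to matter. The proof is in Appendix A.

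**Corollary 4.1a.** *Let $\mathcal F$ be analytic and $C^*>0$. For all sufficiently large $r$, every $\mathsf L_n$ is entrywise within $r^{-C^*}$ of a matrix of rank at most $r$.*

Indeed, Theorem 4.1 gives $R_{\mathcal F}(r^{-C^*})=r^{o(1)}$. By Lemma C.1, the approximating matrix also has a factorization with bounded entries. Hence **analytic transformers have the error decay assumed by Golowich et al. (2025b), whatever exponent is required.**

Without analyticity, the bound is quasi-polynomial.

**Theorem 4.2.** *Every Lipschitz transformer of head dimension $d$ satisfies*
$$\ln R_{\mathcal F}(\epsilon)=O\big(\lambda(\lambda/\ln\lambda)^{d}\big).$$

## 5 Limits of low-rank approximation

In this section, we show that neither upper bound can be improved. The proofs are in Appendix B.

### 5.1 The analytic rate is optimal

**Theorem 5.1.** *For every $d\ge1$, there is a three-layer, one-head SwiGLU transformer of head dimension $d$, without positional encoding, such that*
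$$\ln R_{\mathcal F}(\epsilon)=\Omega\big((\lambda/\ln\lambda)^{d/(d+1)}\big).$$

**Proof Idea.** Token frequencies can be made to visit a grid of $D^d$ points. Attention between these points computes an inner product of two vectors of dimension $D^d$, one stored in the prompt and one in the continuation. The signal is attenuated by only $\exp(-O(D\ln D))$. Applying the activation gives a matrix with exponentially many eigenvalues that we can bound from below.

### 5.2 ReLU can force superpolynomial rank

**Theorem 5.2.** *For every $d\ge1$, there is a three-layer, one-head ReLU transformer of head dimension $d$, without positional encoding, such that*
$$\ln R_{\mathcal F}(\epsilon)=\Omega\big(\lambda(\lambda/\ln\lambda)^{d}\big).$$

**Proof Idea.** We use the same inner products. A second difference of ReLU tests equality of integers, so a short linear combination of submatrices approximates a large Fourier matrix.

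Both lower bounds use sequences of length only $\epsilon^{-1}\mathrm{poly}(\lambda)$.

### 5.3 The form of the positional encoding matters

Yu et al. (2026) allow scores $q_i^\top A_{i-j}k_j$ with arbitrary bounded matrices $A_t$. Our upper bounds cannot extend to that class.

**Proposition 5.3.** *With such scores, there is a one-layer transformer with $d=1$ and linear maps $Q,K,V,G_1,G_{\rm out}$ for which $R_{\mathcal F}(\epsilon)=\Omega(\epsilon^{-1/2})$.*

## 6 Learning from logit queries

A *logit query* submits $x$ and receives $\mathcal F(x)$. We count a query, and a draw from the softmax of its answer, as one step each. Definition 3.3 applies to any function $\mathcal F:\Sigma^*\to\mathbb R^\Sigma$.

**Theorem 6.1.** *Let $T,r,B\ge1$ be integers and $\beta,\tau\in(0,1/2)$. Suppose that $\mathcal F:\Sigma^*\to[-B,B]^\Sigma$ satisfies*
$$R_{\mathcal F}\big(\tau/(100r^2T)\big)\le r.\tag{1}$$
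*Given these parameters, logit queries, and samples from any distribution $\mathcal D$ on $\Sigma^T$, an algorithm finds, with probability at least $9/10$, a predictor $\widehat{\mathcal F}$ such that*
$$\Pr_{y\sim\mathcal D}\Big[\max_{t\le T}\|\widehat{\mathcal F}(y[1:t])-\mathcal F(y[1:t])\|_\infty>\tau\Big]\le\beta.$$
*It uses $O\big(|\Sigma|r^2T^2\beta^{-1}\ln^2(rBT/(\beta\tau))\big)$ samples and queries. Learning and prediction take time polynomial in $|\Sigma|,r,B,T,1/\beta,1/\tau$. Prediction makes no queries.*

**Proof Idea.** As in Golowich et al. (2025b), a linear program expresses each prefix through sampled prefixes. Each mistake reveals a column to add to the program, and low rank bounds the number of additions. The proof is in Appendix C.

Since $r$ occurs on both sides of (1), even a bound of $1/\epsilon$ on the rank would not guarantee a solution. Theorem 4.1 does.

**Corollary 6.2.** *For every $\xi\in(0,1)$, there is an algorithm with the following property. For every analytic transformer $\mathcal F$ and $\beta\in(0,1)$, if $T/\beta$ is sufficiently large, it makes $O(|\Sigma|T^2\beta^{-1}(T/\beta)^\xi)$ logit queries. With probability at least $9/10$, it returns an autoregressive model whose first $T$ tokens are within total variation distance $\beta$ of those of $\mathcal F$. Its running time is a polynomial of absolute degree in $|\Sigma|$ and $T/\beta$.*

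The algorithm is not given the architecture. Only the threshold on $T/\beta$ depends on $\mathcal F$.

## 7 Conclusion

The stability that limits hard prompts also forces logit matrices to have low rank. For each head dimension, we determined the optimal order of the logarithm of the entrywise approximate rank. The rank is subpolynomial for analytic transformers and can be superpolynomial for ReLU transformers. The first bound yields polynomial-time learning at every fixed depth.

**Limitation and future work.** The results are asymptotic, and their constants are very large for practical models. They do not explain the power law measured at small ranks, or its emergence during training. The lower bounds concern entrywise error, so the rate for ReLU under a model's own distribution remains open. Discontinuous expert routing and attention scores that grow with length are not covered.

## A Proofs of Section 4

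### A.1 Perturbing the moments of a prompt

The first lemma is proved by Yu et al. (2026) for their architecture.

**Lemma A.1.** *For a Lipschitz transformer, some $A\ge1$ bounds the sup norms of all hidden vectors, queries, keys, values, attention outputs and logits, on all inputs. The vectors at position $j$ depend only on the first $j$ tokens.*

*Proof.* Induct on the layers. The embeddings are bounded, continuous maps on Euclidean space preserve boundedness, and attention takes convex combinations. The second claim follows from the causal sums. ∎

Let $I$ be the set of indices $\iota=(l,a,b,\alpha)$, where $l$ is a layer, $a$ is a head, $b\in\{0,\dots,w\}$ and $\alpha\in\mathbb Z_{\ge0}^d$. We use multi-index notation and set $v_{j,0}=1$. For a prompt $h$ of length $n\ge1$, define
$$u_\iota(h)=\frac{(2A)^{|\alpha|}}{\alpha!}\cdot\frac1n\sum_{j\le n}k_j^\alpha v_{j,b},$$
using the keys and values of head $a$ in layer $l$. Then
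$$|u_\iota(h)|\le\omega_\iota:=\frac{A(2A^2)^{|\alpha|}}{\alpha!},\qquad \sum_{\iota:\,|\alpha|=k}\omega_\iota=ALH(w+1)\frac{(2dA^2)^k}{k!}.\tag{2}$$

For $u\in\ell^1(I;\mathbb C)$ and $q\in\mathbb C^d$ with $\|q\|_\infty\le2A$, put
$$S_b(u,q)=\sum_\alpha u_{l,a,b,\alpha}\,(q/(2A))^\alpha,$$
with $l,a$ suppressed on the left. Dot products are bilinear. The exponential series and the triangle inequality give
$$S_b(u(h),q)=\frac1n\sum_{j\le n}e^{q\cdot k_j}v_{j,b},\qquad |S_b(\zeta,q)|\le\|\zeta\|_1.\tag{3}$$

For a nonempty continuation $f$, define $\Phi_{n,f}(u)$ as follows. Place $f$ at positions $n+1,n+2,\dots$ and run the transformer on these positions only. In each head, use $N_{i,b}/N_{i,0}$ as coordinate $b$ of the attention output, where
$$N_{i,b}=\frac1i\Big(nS_b(u,q_i)+\sum_{n<j\le i}e^{q_i\cdot k_j}v_{j,b}\Big).$$
Let $\Phi_{n,f}(u)$ be the final logit vector. By (3) and Lemma A.1, $\Phi_{n,f}(u(h))=\mathcal F(h\oplus f)$.

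In actual runs, the arguments of $Q,K,V,G_l,G_{\rm out}$ lie in cubes $[-A,A]^p$. In the analytic case, fix holomorphic extensions of these finitely many maps to complex neighborhoods of the cubes. We use these extensions when $u$ is complex.

**Lemma A.2.** *For a Lipschitz transformer there are $\delta,\Lambda>0$ with the following property. For all $n\ge1$, $h\in\Sigma^n$, nonempty $f$, and real $\zeta$ with $\|\zeta\|_1\le\delta$, the vector $\Phi_{n,f}(u(h)+\zeta)$ is defined and*
$$\|\Phi_{n,f}(u(h)+\zeta)-\mathcal F(h\oplus f)\|_\infty\le\Lambda\|\zeta\|_1.$$
*For an analytic transformer this also holds for complex $\zeta$. Moreover, for $\zeta$ supported on any fixed finite subset of $I$, the map is holomorphic on $\|\zeta\|_1<\delta$.*

*Proof.* Choose $\rho>0$ so that every map is Lipschitz on the $\rho$-neighborhood of its cube. The neighborhood is real in the first case and complex in the second. Let $s=\|\zeta\|_1$, and mark the perturbed run by tildes.

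We show by induction that there are $C_l$ and $\delta_l>0$, independent of $n,h,f$, such that
$$\max_{i>n}\|\tilde z_i^{(l)}-z_i^{(l)}\|_\infty\le C_ls\quad\text{whenever }s\le\delta_l.$$
At the embedding layer, take $C_0=0$ and $\delta_0=1$. Assume the claim for $l-1$. Below, every implied constant and every smallness condition on $s$ is independent of $n,h,f,i$.

**The attention layer.** For small $s$, the perturbed inputs lie in the $\rho$-neighborhoods. The queries, keys and values therefore move by $O(s)$, and their sup norms remain at most $2A$. By (3),
$$\tilde N_{i,b}=\frac1i\Big(\sum_{j\le n}e^{\tilde q_i\cdot k_j}v_{j,b}+\sum_{n<j\le i}e^{\tilde q_i\cdot\tilde k_j}\tilde v_{j,b}\Big)+\frac niS_b(\zeta,\tilde q_i).$$
The first part averages $i$ terms, each of which has moved by $O(s)$. The last term has modulus at most $s$. Hence $|\tilde N_{i,b}-N_{i,b}|=O(s)$.

In the unperturbed run, $N_{i,0}\ge e^{-dA^2}$ and $|N_{i,b}|\le Ae^{dA^2}$. For small $s$ we thus have $|\tilde N_{i,0}|\ge e^{-dA^2}/2$, and each attention output moves by $O(s)$.

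**The feedforward layer.** For small $s$, the argument of $G_l$ lies in its $\rho$-neighborhood. Its output therefore moves by $O(s)$, which completes the induction.

Applying $G_{\rm out}$ gives the inequality. For finitely supported $\zeta$, the function $S_b(u(h)+\zeta,q)$ is a finite sum of exponentials plus a polynomial in $(\zeta,q)$. The whole computation is then a finite composition of holomorphic maps with nonvanishing denominators. ∎

### A.2 Proof of Theorem 4.1

Give the index $\iota=(l,a,b,\alpha)$ the integer cost
$$c_\iota=1+\lfloor\tfrac12\log_2(|\alpha|!)\rfloor.$$
Let $p(N)$ count the finitely supported $\nu\in\mathbb Z_{\ge0}^I$ with $c\cdot\nu\le N$. We bound it by the usual generating function method for partitions.

**Lemma A.3.** $\ln p(N)=O((N/\ln N)^{d/(d+1)})$.

*Proof.* Let $\psi(x)=-\ln(1-e^{-x})=\sum_{m\ge1}e^{-mx}/m$. For every $s>0$ we have $p(N)\le\sum_\nu e^{s(N-c\cdot\nu)}$, and so
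$$\ln p(N)\le sN+\sum_\iota\psi(sc_\iota).$$
Take $D=(N/\ln N)^{1/(d+1)}$ and $s=1/(D\ln N)$. Then $sN=D^d$. There are $O((k+1)^{d-1})$ indices of degree $|\alpha|=k$.

Each index of degree less than $\sqrt D$ contributes at most $\psi(s)\le\ln(1+1/s)=O(\ln N)$. Their total is $O(D^{d/2}\ln N)=o(D^d)$.

For degree $k\ge\sqrt D$, the inequality $k!\ge k^{k/2}$ gives $c_\iota\ge(k/8)\log_2D$. Thus $sc_\iota\ge c'k/D$ for a constant $c'>0$ and all large $N$. Since $\sum_{k\ge1}k^{d-1}e^{-xk}=O(x^{-d})$ uniformly in $x>0$, these indices contribute
$$O\Big(\sum_{m\ge1}\frac1m\sum_{k\ge1}k^{d-1}e^{-c'mk/D}\Big)=O\Big(D^d\sum_{m\ge1}m^{-d-1}\Big)=O(D^d).\qquad∎$$

We now prove the theorem.

**Step 1. A bounded number of cells.** By (2), $\sum_\iota2^{c_\iota}\omega_\iota<\infty$. Choose a finite set $I_0$ with $\sum_{\iota\notin I_0}2^{c_\iota+1}\omega_\iota\le\delta/4$. Partition the box $\prod_{\iota\in I_0}[-\omega_\iota,\omega_\iota]$ into finitely many cells of diameter at most $\delta/4$ in the norm $\sum_{\iota\in I_0}2^{c_\iota}|u_\iota|$. Their number $C$ depends only on $\mathcal F$.

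Fix $n\ge1$, and assign each $h\in\Sigma^n$ to the cell containing $(u_\iota(h))_{\iota\in I_0}$. Choose one prompt $h_0$ in each occupied cell. For any $h$ in that cell, $\Delta=u(h)-u(h_0)$ satisfies
$$\sum_\iota2^{c_\iota}|\Delta_\iota|\le\delta/2.\tag{4}$$

**Step 2. Discarding costly coordinates.** Fix a column $(f,\sigma)$ with $f$ nonempty, and an integer $N\ge1$. Let $\Delta'$ be the restriction of $\Delta$ to the finite set $I_N=\{\iota:c_\iota\le N\}$. For $\zeta$ supported on $I_N$, put $\Psi(\zeta)=\Phi_{n,f}(u(h_0)+\zeta)_\sigma$.

By (4), $\|\Delta-\Delta'\|_1\le\delta2^{-N}$. Lemma A.2, applied at $h$, gives
$$|\Psi(\Delta')-\mathcal F(h\oplus f)_\sigma|\le\Lambda\delta2^{-N}.$$

**Step 3. Discarding costly monomials.** Let $\sum_\nu\gamma_\nu\zeta^\nu$ be the Taylor series of $\Psi$ at zero. Its coefficients depend on $h_0,f,\sigma$, but not on $h$. Consider
$$g(t)=\Psi\big((t^{c_\iota}\Delta_\iota)_{\iota\in I_N}\big)-\Psi(0).$$
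By (4) and Lemma A.2 at $h_0$, this function is holomorphic on $|t|<2$ and bounded there by $\Lambda\delta$. For $k\ge1$, its $k$-th Taylor coefficient is $\sum_{c\cdot\nu=k}\gamma_\nu\Delta^\nu$. Cauchy's estimate bounds this coefficient by $\Lambda\delta2^{-k}$. Evaluating at $t=1$ and using Step 2, we obtain
$$\Big|\mathcal F(h\oplus f)_\sigma-\sum_{c\cdot\nu\le N}\gamma_\nu\Delta^\nu\Big|\le2\Lambda\delta2^{-N}.$$

Within a cell, each summand is a real function of the row times a real function of the column. The columns with empty $f$ add at most $|\Sigma|$ to the rank, and $\mathsf L_0$ has one row. Therefore
$$R_{\mathcal F}(2\Lambda\delta2^{-N})\le Cp(N)+|\Sigma|.$$
Take $N=\lceil\log_2(2\Lambda\delta/\epsilon)\rceil$ and apply Lemma A.3. ∎

### A.3 Proof of Theorem 4.2

By (2), there is $D=O(\lambda/\ln\lambda)$ with $\sum_{\iota:\,|\alpha|>D}2\omega_\iota\le\epsilon/(2\Lambda)$. The remaining $J=O(D^d)$ coordinates of $u(h)$ are bounded by a constant. Divide the range of each into intervals of length $\epsilon/(2\Lambda J)$. This gives $\exp(O(\lambda D^d))$ cells.

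Two prompts $h,h_0$ of length $n$ in the same cell satisfy $\|u(h)-u(h_0)\|_1\le\epsilon/\Lambda$, which is at most $\delta$ for small $\epsilon$. By Lemma A.2, their rows differ by at most $\epsilon$ on all columns with nonempty $f$. On these columns, replace every row by that of one representative of its cell. The other columns add at most $|\Sigma|$ to the rank. ∎

## B Proofs of Section 5

### B.1 A transformer that computes inner products

Let $\varphi$ be SiLU or ReLU. A token is a triple
$$(o,s,g)\in\{0,\dots,d\}\times\{-1,0,1\}^2.$$
Its embedding contains the unit vector $e_o\in\mathbb R^d$, with $e_0=0$. It also contains $s$, the indicators $g^\pm$ of $g=\pm1$, a constant coordinate, and work coordinates that are initially zero. Residual connections preserve these data.

1. Layer 1 has zero scores and computes $p_i=\frac1i\sum_{j\le i}e_{o_j}$.
2. Layer 2 has $q_i=k_i=p_i$. It computes $a_i=Z_i^{-1}\sum_{j\le i}e^{p_i\cdot p_j}s_j$, where $Z_i=\sum_{j\le i}e^{p_i\cdot p_j}$. Its feedforward network computes $g_ia_i$.
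3. Layer 3 has zero scores and computes $\bar a_i=\frac1i\sum_{j\le i}g_ja_j$. Its feedforward network computes $\varphi(\bar a_i)$.

The logits are $(\varphi(\bar a_i),-\varphi(\bar a_i),0,\dots,0)$, so they are centered. Since $|a_i|\le1$, the product in layer 2 is exact in both architectures:
$$ga=\mathrm{SiLU}(g)a-\mathrm{SiLU}(-g)a=\mathrm{ReLU}(a+2g^+-1)-\mathrm{ReLU}(a+2g^--1)-g^++g^-.$$
Call this transformer $\mathcal F_\varphi$. It depends only on $d$ and $\varphi$.

**Lemma B.1.** *Let $D\ge2$ and $M=D^d$. There is $\theta$ with $\exp(-O(D\ln D))\le\theta\le1/(4M^2)$ such that the following holds for every integer $E\ge1$. For $m,y\in[-1,1]^M$, there are sequences $h_m,f_y$ of length $n=24dM^2DE$ with*
$$|\mathcal F_\varphi(h_m\oplus f_y)_1-\varphi(\theta\,m\cdot y)|\le2/E.$$

*Proof.* **Step 1. Visiting a grid.** Set $P=4MD$ and $W=3dP$. List $\{0,\dots,D-1\}^d$ as $\gamma_1,\dots,\gamma_M$. Put $\gamma_{M+r}=\gamma_r$ for $1\le r\le M$, and $\gamma_0=0$. Let $b_r=P\mathbf 1+\gamma_r$.

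We first fix the $o$-components of all $2n$ tokens, independently of $m$ and $y$. They form $2M$ phases, each with $2E$ blocks of length $W$. In phase $r$, the counts of the symbols $1,\dots,d$ are:

- $(2r-1)b_r-(2r-2)b_{r-1}$ in each of the first $E$ blocks;
- $b_r$ in each of the last $E$ blocks.

The first vector equals $b_r+(2r-2)(\gamma_r-\gamma_{r-1})$. Thus all these counts lie in $[0,3P]$, and each block can be completed with the symbol $0$.

By induction, the cumulative count after phase $r$ is $2Er\,b_r$. Halfway through that phase it is $E(2r-1)b_r$. Hence $p_i=b_r/W$ at the end of each of its last $E$ blocks. Call these $E$ positions *marked*. The first $M$ phases, of total length $2EMW=n$, form the prompt.

**Step 2. Inverting the kernel.** Define the $M\times M$ matrix $\mathsf K_{rr'}=\exp(b_r\cdot b_{r'}/W^2)$. Its entries lie in $[1,e]$. It is the $d$-fold tensor power of the matrix
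$$\big(\mu_j^P\mu_j^{j'}\big)_{0\le j,j'<D},\qquad \mu_j=\exp((P+j)/W^2).$$
The nodes $\mu_j$ lie in $[1,2]$ and are at least $W^{-2}$ apart. The entries of the inverse Vandermonde matrix are coefficients of Lagrange polynomials, so they have modulus at most $(3W^2)^{D-1}$. The entries of $\mathsf K^{-1}$ therefore have modulus at most $(3W^2)^{dD}$. Set
$$\kappa=M^{-1}(3W^2)^{-dD},\qquad \theta=\frac{\kappa}{48M^2W^2},\qquad x=\kappa\mathsf K^{-1}m.$$
Then $x\in[-1,1]^M$, and $\theta$ satisfies the stated bounds.

**Step 3. Storing the vectors.** In prompt phase $r$, set $s=\mathrm{sign}(x_r)$ at $\lfloor E|x_r|\rfloor$ marked positions. Set $s=0$ everywhere else. The sum $X_r$ of the $s$-components in this phase satisfies $|X_r/E-x_r|\le1/E$ and $|X_r|\le E$. At a marked position $i$ of phase $M+r$, we have $a_i=(\mathsf KX)_r/Z_i$.

For $n<i\le2n$, the number $Z_i$ depends only on the $o$-components and lies in $[n,6n]$. In phase $M+r$, set $g=\mathrm{sign}(y_r)$ on an initial segment of the marked positions. Set $g=0$ everywhere else. Let $Y_r$ be the sum of $g_i/Z_i$ over this phase. Each marked position has weight $1/Z_i\le1/n$, and their total weight is at least $E/(6n)$. We can thus choose the segment, independently of $m$, so that
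$$|6nY_r/E-y_r|\le6/E.$$

Now
$$\bar a_{2n}=\frac{Y^\top\mathsf KX}{2n}=\frac{(6nY/E)^\top\mathsf K(X/E)}{48M^2W^2}.$$
The last numerator is within $7eM^2/E$ of $y^\top\mathsf Kx=\kappa\,m\cdot y$. So $|\bar a_{2n}-\theta\,m\cdot y|\le1/E$. Both numbers lie in $[-1,1]$, where $\varphi$ is 2-Lipschitz. ∎

Taking $E=\lceil2/\epsilon\rceil$ gives the fact used in the next two proofs.

$(*)$ *Every finite matrix $[\varphi(\theta\,m\cdot y)]_{m,y}$ with $m,y\in[-1,1]^M$ is entrywise within $2\epsilon$ of a matrix of rank at most $R_{\mathcal F_\varphi}(\epsilon)$.*

### B.2 Proof of Theorem 5.1

Let $\varphi=\mathrm{SiLU}$. The partial fraction expansion of tanh gives
$$\varphi(z)=\frac z2+\sum_{j\ge1\text{ odd}}\frac{2z^2}{z^2+j^2\pi^2}.$$
For even $k\ge2$, the $k$-th Taylor coefficient $\varphi_k$ therefore satisfies $2\le\pi^k|\varphi_k|\le2.5$. For odd $k\ge3$, it is zero. If $2\le k\le M$ is even and $z$ is real with $|z|\le1/(4M)$, then
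$$\Big|\frac{\varphi^{(k)}(z)}{k!}-\varphi_k\Big|\le2.5\,\pi^{-k}\big((1-|z|/\pi)^{-k-1}-1\big)\le\pi^{-k}.$$
So $\varphi^{(k)}$ has constant sign and modulus at least $\pi^{-k}$ on this interval.

Consider the symmetric matrix $[\varphi(\theta\,m\cdot y)]$ on $m,y\in\{-1,1\}^M$. Its entries depend only on the coordinatewise product of $m$ and $y$. Hence its eigenvalues are
$$\sum_{t\in\{-1,1\}^M}\varphi\Big(\theta\sum_rt_r\Big)\prod_{r\in S}t_r,\qquad S\subseteq\{1,\dots,M\}.$$
Apply the fundamental theorem of calculus in each coordinate of $S$. For $|S|=k$, the eigenvalue is $2^M\theta^k$ times an average of values of $\varphi^{(k)}$ on $[-\theta M,\theta M]$. Since $\theta M\le1/(4M)$, at least $2^{M-1}-1$ eigenvalues have modulus at least $2^M(\theta/\pi)^M$.

An entrywise perturbation of size $2\epsilon$ has operator norm at most $2\epsilon\,2^M$. Thus, if $2\epsilon<(\theta/\pi)^M$, fact $(*)$ gives
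$$R_{\mathcal F_\varphi}(\epsilon)\ge2^{M-1}-1.$$
The condition holds when $\lambda\ge CD^{d+1}\ln D$ for a suitable constant $C$. Choose $D=\lfloor c(\lambda/\ln\lambda)^{1/(d+1)}\rfloor$ with $c>0$ small enough. ∎

### B.3 Proof of Theorem 5.2

Let $\varphi=\mathrm{ReLU}$ and $r=R_{\mathcal F_\varphi}(\epsilon)$. Choose $D=\lfloor c\lambda/\ln\lambda\rfloor$ with $c>0$ so small that $16M^2/\theta\le e^{\lambda/2}$. Put $q=\lfloor e^{\lambda/8}\rfloor$.

For an integer $t$ with $|t|\le Mq^2$, define
$$\mathsf R_t=[\mathrm{ReLU}(a\cdot b-t)],\qquad a,b\in\{0,\dots,q-1\}^{M-1}.$$
Apply $(*)$ with $m=(a/(Mq),-t/(Mq^2))$ and $y=(b/q,1)$. By homogeneity of ReLU, $\mathsf R_t$ is entrywise within $2\epsilon Mq^2/\theta$ of a matrix of rank at most $r$.

The matrix $\mathsf R_{t-1}-2\mathsf R_t+\mathsf R_{t+1}$ is the indicator of $a\cdot b=t$. Also $0\le a\cdot b\le Mq^2-3$. Hence the Fourier matrix $\mathsf F=[\exp(2\pi\mathrm i\,a\cdot b/q)]$ is a linear combination of at most $Mq^2$ matrices $\mathsf R_t$, with coefficients of modulus at most 4. It is therefore entrywise within
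$$8\epsilon M^2q^4/\theta\le1/2$$
of a complex matrix of rank $r'\le Mq^2r$.

The matrix $\mathsf F$ has order $J=q^{M-1}$, and all its singular values equal $\sqrt J$. The Eckart–Young theorem gives $(J-r')J\le J^2/4$. Thus $r\ge3q^{M-3}/(4M)$, and $\ln r=\Omega(\lambda D^d)$. ∎

### B.4 Proof of Proposition 5.3

Take $\Sigma=\{0,1\}$, $q_i=k_i=1$ and $v_i=x[i]$. Let $A_t=1$ if $t$ is a power of two, and $A_t=0$ otherwise. The logits are the attention output and its negative. The denominator $Z_i$ is independent of the tokens and is at most $e\cdot i$.

Let $n\ge2$ be a power of two. For $n/2<j\le n$, take the prompt whose only 1 is at position $j$. For $3n/2<i\le2n$, take the continuation $0^{i-n}$. Then $n/2<i-j<3n/2$, so the first logit is
$$\frac1{Z_i}+\frac{e-1}{Z_i}\,\mathbf 1[i-j=n].$$
This submatrix has order $n/2$. It is a rank-one matrix plus a diagonal matrix with entries at least $1/(4n)$. If $\epsilon<1/(2n^2)$, the diagonal matrix remains invertible under any entrywise perturbation of size $\epsilon$. Hence $R_{\mathcal F}(\epsilon)\ge n/2-1$. Take the largest such $n$. ∎

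## C Proofs of Section 6

### C.1 Two lemmas

The first lemma is the existence of barycentric spanners (Awerbuch and Kleinberg, 2004). The second is a form of the eluder dimension bound for linear functions (Russo and Van Roy, 2013).

**Lemma C.1.** *A finite family of vectors of rank at most $r$ has at most $r$ members such that every member of the family is a combination of them with coefficients in $[-1,1]$.*

*Proof.* Choose from the family a basis of its span with maximal absolute determinant, and apply Cramer's rule. ∎

**Lemma C.2.** *Let $\mathsf W$ be a $J\times J$ matrix of rank at most $r$ with entries in $[-\Gamma,\Gamma]$. Suppose that $|\mathsf W_{kk}|\ge g>0$ for all $k$, and $|\mathsf W_{kj}|\le g/(2r)$ for $j<k$. Then $J\le r\log_2(2r^{3/2}\Gamma/g)$.*

*Proof.* By Lemma C.1, $\mathsf W_{kj}=a_k\cdot b_j$ with $a_k\in[-1,1]^r$ and $b_j\in[-\Gamma,\Gamma]^r$. Start with the basis $(g/(2r))e_1,\dots,(g/(2r))e_r$, and insert $b_1,b_2,\dots$ in turn.

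Before step $k$, each basis vector $s$ satisfies $|a_k\cdot s|\le g/(2r)$. Since $|a_k\cdot b_k|\ge g$, some coefficient of $b_k$ in this basis has modulus at least 2. Replacing that basis vector by $b_k$ at least doubles the absolute determinant. Hadamard's inequality gives $2^J(g/(2r))^r\le(\sqrt r\,\Gamma)^r$. ∎

### C.2 Proof of Theorem 6.1

Round every answer to a fixed dyadic grid, with error at most $\tau/(100r^2T)$. It suffices to learn the rounded function to accuracy $\tau/2$. After renaming, we may assume that $\mathcal F$ has rational values of logarithmic bit length, bounded by $B+1$. We may also assume that each $\mathsf L_s$ is within
$$\eta=\tau/(24r^2T)$$
of a matrix $\tilde{\mathsf L}_s$ of rank at most $r$.

**The predictor.** Draw $N=\lceil40rT/\beta\rceil$ samples, and let $H_s$ be the set of their prefixes of length $s$. Maintain column sets $C_1,\dots,C_T$, initially empty.

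Given $y$ of length $t$, set $c_0=1$ on the empty prefix. Look for vectors $c_s\in\mathbb R^{H_s}$, $1\le s\le t$, with $\|c_s\|_1\le r$, such that
$$v_s(f,\sigma):=\sum_{h\in H_s}c_s(h)\mathcal F(h\oplus f)_\sigma-\sum_{h\in H_{s-1}}c_{s-1}(h)\mathcal F(h\oplus y[s]\oplus f)_\sigma$$
has modulus at most $4r\eta$ for every $(f,\sigma)\in C_s$. This is a linear program, which we solve by a fixed polynomial-time algorithm. If it is feasible, set $\widehat{\mathcal F}(y)=\sum_{h\in H_t}c_t(h)\mathcal F(h)$. Otherwise set $\widehat{\mathcal F}(y)=0$.

**The algorithm.** Put
$$J=\big\lceil Tr\log_2(8r^{5/2}(B+2)T/\tau)\big\rceil,\qquad N'=\big\lceil2\beta^{-1}\ln(20(J+1))\big\rceil.$$
Call a prefix a *mistake* if its program is feasible and its prediction error exceeds $\tau$. In each round, draw $N'$ fresh samples and test all their prefixes. If there is no mistake, stop.

Otherwise take a mistake $y$ of length $t$, with error exceeding $\tau$ in coordinate $\sigma$. Telescoping gives
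$$\widehat{\mathcal F}(y)_\sigma-\mathcal F(y)_\sigma=\sum_{s=1}^tv_s(y[s+1:t],\sigma).$$
We find a term of modulus greater than $\tau/T$ by bisection: if the average over an interval has modulus greater than $\tau/T$, so does the average over one of its halves. Each interval sum telescopes and costs $O(N)$ queries. For the resulting $s$, add $(y[s+1:t],\sigma)$ to $C_s$.

**Number of rounds.** Fix $s$. At the $k$-th addition to $C_s$, the function $v_s$ is a combination of rows of $\mathsf L_s$ with coefficient $\ell^1$ norm at most $2r$. Take the same combination of rows of $\tilde{\mathsf L}_s$, and let $\mathsf W_{kj}$ be its value on the $j$-th column added to $C_s$. This changes each value by at most $2r\eta$. Therefore
$$|\mathsf W_{kk}|\ge\frac{\tau}{2T},\qquad |\mathsf W_{kj}|\le6r\eta=\frac{\tau}{4rT}\quad(j<k).$$
Moreover, $\mathsf W$ has rank at most $r$ and entries bounded by $2r(B+2)$. By Lemma C.2, summed over $s$, there are at most $J$ additions.

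**Feasibility.** Call $y\in\Sigma^T$ *covered* if, for each $s$, the row of $y[1:s]$ in $\tilde{\mathsf L}_s$ is a combination of the rows of $H_s$ with coefficient $\ell^1$ norm at most $r$. With these coefficients, both sums defining $v_s(f,\sigma)$ are within $(r+1)\eta\le2r\eta$ of $\mathcal F(y[1:s]\oplus f)_\sigma$. So every prefix of a covered string has a feasible program in every round.

By Lemma C.1, among any $N+1$ rows of $\tilde{\mathsf L}_s$, at most $r$ fail to be such a combination of the others. Exchangeability and a union bound show that the expected $\mathcal D$-mass of uncovered strings is at most $Tr/(N+1)\le\beta/40$. By Markov's inequality, this mass is at most $\beta/2$ with probability at least $19/20$.

**Accuracy and cost.** The probability of stopping while the strings with a mistake have mass greater than $\beta/2$ is at most $(J+1)e^{-\beta N'/2}\le1/20$. Together with feasibility, this proves the guarantee.

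Storing $\mathcal F(h)$ for all sampled prefixes takes $O(NT)$ queries. Each added column takes $O(N\ln(2T))$ queries to find and $N(|\Sigma|+1)$ queries to store its constraints for all choices of $y[s]$. The tests take $O(JN'T)$ queries. The total is within the stated bound. All linear programs have polynomial size and use only stored values. ∎

### C.3 Proof of Corollary 6.2

Let $\mathcal D$ be the law of the first $T$ tokens generated by $\mathcal F$. A sample costs $T$ queries, which leaves the order of the count in Section C.2 unchanged. Apply Theorem 6.1 with $\beta/2$ in place of $\beta$, and with
$$\tau=\beta/(4T),\qquad r=B=\lceil(T/\beta)^{\xi/3}\rceil.$$
The accuracy in (1) is at least a fixed inverse power of $T/\beta$ when $T/\beta$ is large. By Theorem 4.1, the left side of (1) is then $(T/\beta)^{o(1)}$. So (1) holds for large $T/\beta$, and Lemma A.1 shows that $B$ bounds the logits. The query and time bounds follow.

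Let $\widehat{\mathcal D}$ be the law generated by $\mathrm{softmax}(\widehat{\mathcal F})$. On a set of $\mathcal D$-mass at least $1-\beta/2$, all prefixes have logit error at most $\tau$. On this set, $\widehat{\mathcal D}(y)\ge e^{-2\tau T}\mathcal D(y)$. Hence the total variation distance is at most $\beta/2+2\tau T=\beta$. ∎
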